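# A short proof of the convergence rate for additive index models

Claude

*Autonomous unpublished manuscript*

Ruan and Yuan (2010) showed that a penalized least squares estimate for the additive index model converges at the univariate rate in the empirical norm. We give a short proof that uses neither entropy bounds for function classes nor theorems on empirical processes. It covers sub-Gaussian errors, any design in the unit cube, any fixed number of indices, and ridge functions of any integer Sobolev order on an interval containing the projected predictors. Both cases of their theorem follow from one finite-sample inequality that holds for all tuning parameters at once. For a constant regression function, one exponent in the published statement needs correction. We show by example that the printed bound fails and that the corrected one is attained.

**Keywords and phrases:** Additive index model, Convergence rate, Penalized least squares, Piecewise polynomials, Projection pursuit.

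## 1. INTRODUCTION

An additive index model describes the mean of a response at $\mathbf x\in\mathbf R^p$ by a sum of ridge functions,

$$f(\mathbf x)=\mu+h_1(\alpha_1^\top\mathbf x)+\cdots+h_M(\alpha_M^\top\mathbf x),\tag{1}$$

where neither the unit vectors $\alpha_j$ nor the univariate functions $h_j$ are known. Ruan and Yuan (2010) fit (1) by least squares, penalizing the sum of the $m$th order Sobolev norms of the $h_j$. Their Theorem 1 gives a squared error of order $n^{-2m/(2m+1)}$ under suitable tuning.

Their proof follows the analysis of the COSSO by Lin and Zhang (2006) and rests on two substantial results. One is the entropy bound for Sobolev balls (Birman and Solomjak, 1967). The other is Theorem 10.2 of van de Geer (2000), which turns entropy into a rate through a maximal inequality, the peeling device and a case analysis. Horowitz and Mammen (2007) and Kuchibhotla and Patra (2020) treat related models along the same lines.

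More direct arguments exist for some convex problems. Eggermont and LaRiccia (2006) analyze univariate smoothing splines by reproducing kernels, under conditions on the design. Dalalyan, Hebiri and Lederer (2017) and Ortelli and van de Geer (2021) handle $\ell_1$ penalties by projecting the noise on a linear space and letting the penalty absorb the rest, at the price of a logarithmic factor. These results do not cover unknown indices.

In this paper, we prove the theorem from first principles, with no logarithmic loss. The main point is that the error is measured only at the design points. A ridge function can therefore be approximated by Taylor polynomials on blocks of observations that do not depend on the function. Only the index has to be discretized, and the only random quantities to control are the lengths of projections of the noise. Choosing the number of blocks after the noise is realized then leaves a single quadratic inequality, with no peeling and no case analysis.

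Several ingredients are borrowed. Besides the projection idea above, we discretize the index to obtain a family of linear spaces, as do Baraud and Birgé (2014) for a different estimator. Union bounds over such families are standard in model selection (Birgé and Massart, 2001). We also use one dyadic telescoping sum. This is a rudimentary form of chaining, and it is the device by which entropy numbers are bounded through approximation by unions of subspaces (see Temlyakov, 2013). Here it is applied directly to the noise.

Section 2 states and proves the theorem. Section 3 gives two examples, which the proof does not need. The first explains the corrected exponent, and the second weakens the condition on the errors. Section 4 concludes.

## 2. PENALIZED LEAST SQUARES ESTIMATE

Consider observations

$$y_i=f_0(\mathbf x_i)+\epsilon_i,\qquad i=1,\ldots,n,\tag{2}$$

at arbitrary points $\mathbf x_i$ of a set $\mathcal X\subseteq[0,1]^p$. Write $|\cdot|$ for the Euclidean norm. We assume that, for some $\sigma>0$, the error vector satisfies

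$$E\exp(v^\top\epsilon)\le\exp(\sigma^2|v|^2/2)\qquad\text{for all }v\in\mathbf R^n.\tag{3}$$

Ruan and Yuan leave the condition on the errors implicit. The theorem of van de Geer that they invoke assumes independent, centered, uniformly sub-Gaussian errors, and these satisfy (3). Random designs are covered whenever (3) holds conditionally on the design.

Let $m\ge1$ be an integer and $I$ a compact interval of length $|I|>0$. Equip the Sobolev space $\mathcal S_m$ of order $m$ on $I$ with the norm

$$\|h\|^2=\sum_{v=0}^{m-1}\Big(\int_I h^{(v)}\Big)^2+\int_I\big(h^{(m)}\big)^2.$$

For (1) to be defined, the indices must lie in the set $\mathcal A$ of unit vectors $\alpha$ with $\alpha^\top\mathbf x\in I$ for all $\mathbf x\in\mathcal X$. Ruan and Yuan write $I=[0,1]$, while $I=[-\sqrt p,\sqrt p]$ admits every unit vector. Both choices are covered.

Let $\mathcal F_M$ consist of the functions (1) on $\mathcal X$ with $\alpha_j\in\mathcal A$, $h_j\in\mathcal S_m$ and $\int_I h_j=0$. Let $J(f)$ be the infimum of $\sum_j\|h_j\|$ over all such representations of $f$. For $\lambda>0$, the estimate $\hat f_\lambda$ is any minimizer over $\mathcal F_M$ of

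$$Q_\lambda(f)=\|y-f\|_n^2+\lambda J(f).$$

Here $\langle u,v\rangle_n=u^\top v/n$ and $\|u\|_n^2=\langle u,u\rangle_n$, and a function inside these symbols stands for its vector of values at the design points. The letter $C$ denotes constants that depend only on $p,m,M$ and $I$. Put

$$r_n(\lambda)=\lambda^{-2/(2m-1)}\,n^{-2m/(2m-1)}.$$

**Theorem 1.** *Assume (2) and (3), with $f_0\in\mathcal F_M$. There is a random variable $W\ge0$, satisfying $\Pr\{W^2>C\sigma^2(1+t)\}\le e^{-t}$ for all $t\ge0$, such that simultaneously for all $\lambda>0$,*

$$\|\hat f_\lambda-f_0\|_n^2\le4\lambda J(f_0)+\frac{W^2}{n}+W^{4m/(2m-1)}\,r_n(\lambda).\tag{4}$$

*In particular, let $n\to\infty$ with $p,m,M,I,\sigma$ and $f_0$ fixed, and let $\lambda_n>0$ be possibly random. If $f_0$ is nonconstant and $\lambda_n^{-1}=O_p(n^{2m/(2m+1)})J^{(2m-1)/(2m+1)}(f_0)$, then*

$$\|\hat f_{\lambda_n}-f_0\|_n^2=O_p(\lambda_n)J(f_0).\tag{5}$$

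*If $f_0$ is constant, then*

$$\|\hat f_{\lambda_n}-f_0\|_n^2=O_p\big(\max\{n^{-1},\ \lambda_n^{-2/(2m-1)}n^{-2m/(2m-1)}\}\big).\tag{6}$$

*Proof.* **Approximation.** Fix an integer $d\ge1$ and $\beta\in\mathcal A$. Order the observations by $z_i=\beta^\top\mathbf x_i$, breaking ties by label. Cut the list after every $\lceil n/d\rceil$th observation, and also wherever $z_i$ passes from one of $d$ equal subintervals of $I$ to another. This gives at most $2d$ blocks. Let $L(\beta,d)\subseteq\mathbf R^n$ be the space of vectors that are, on each block, a polynomial in $z_i$ of degree less than $m$. It contains the constants and has dimension at most $2md$.

Suppose the $z_i$ of a block span $[a,b]$, and let $T$ be the Taylor polynomial of degree $m-1$ of $h\in\mathcal S_m$ at $a$. By the Cauchy–Schwarz inequality, on this block

$$|h(z_i)-T(z_i)|^2=\Big|\int_a^{z_i}\frac{(z_i-u)^{m-1}}{(m-1)!}h^{(m)}(u)\,du\Big|^2\le\Big(\frac{|I|}{d}\Big)^{2m-1}\int_a^b\big(h^{(m)}\big)^2.$$

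The error vanishes at the first observation of the block, and there are at most $n/d$ others. The intervals $[a,b]$ have disjoint interiors. Summing over blocks shows that $h(\beta^\top\cdot)$ is within $Cd^{-m}\|h\|$ of $L(\beta,d)$ in the norm $\|\cdot\|_n$.

To round the index, we use

$$|h(z)-h(\tilde z)|\le\|h'\|_{L_2}|z-\tilde z|^{1/2}\le C\|h\|\,|z-\tilde z|^{1/2}.\tag{7}$$

The second inequality is immediate for $m=1$. For $m>1$, apply $\sup|u|\le|I|^{-1}|\int_I u|+\int_I|u'|$ to $u=h^{(m-1)},\ldots,h'$ in turn.

Divide $[-1,1]^p$ into $(2d^{2m})^p$ cubes of side $d^{-2m}$, and pick one $\beta\in\mathcal A$ from each cube that meets $\mathcal A$. Let $\mathcal L_d$ be the collection of the corresponding spaces $L(\beta,d)$. If $\alpha$ and $\beta$ share a cube, then $|\alpha^\top\mathbf x_i-\beta^\top\mathbf x_i|\le pd^{-2m}$. Hence, by (7),

$$\min_{L\in\mathcal L_d}\ \min_{v\in L}\ \|h(\alpha^\top\cdot)-v\|_n\le Cd^{-m}\|h\|\qquad\text{for all }\alpha\in\mathcal A,\ h\in\mathcal S_m.\tag{8}$$

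**Projections of the noise.** Let $\mathcal V_d$ consist of all sums of $4M$ spaces from $\mathcal L_d\cup\mathcal L_{2d}$, with repetitions allowed. It has at most $Cd^{8Mmp}$ members, each of dimension at most $16Mmd$. With $P_V$ the orthogonal projection on $V$, define

$$Z=\sup_{d\ge1}\ \max_{V\in\mathcal V_d}\ |P_V\epsilon|/\sqrt d,$$

so that

$$\langle\epsilon,v\rangle_n\le Z\sqrt{d/n}\,\|v\|_n\qquad\text{whenever }v\in V\in\mathcal V_d.\tag{9}$$

Let $\xi$ be a standard normal vector in $\mathbf R^n$, independent of $\epsilon$. Following a familiar device (see, e.g., Hsu, Kakade and Zhang, 2012), we integrate in both orders and use (3):

$$E\exp\Big(\frac{|P_V\epsilon|^2}{4\sigma^2}\Big)=E\exp\Big(\frac{\xi^\top P_V\epsilon}{\sqrt2\,\sigma}\Big)\le E\exp\Big(\frac{|P_V\xi|^2}{4}\Big)=2^{(\dim V)/2}.$$

Choose $A=A(p,m,M)$ so that $\#\mathcal V_d\cdot2^{8Mmd}\le2^{-d}e^{Ad}$ for all $d\ge1$. By Markov's inequality and a union bound, for $t\ge0$,

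$$\Pr\{Z^2>4\sigma^2(A+t)\}\le\sum_{d\ge1}2^{-d}e^{Ad}e^{-(A+t)d}\le e^{-t}.\tag{10}$$

The rest of the proof of (4) is deterministic.

**Telescoping.** Let $f\in\mathcal F_M$ and $g=f-f_0$. Take any representations of $f$ and $f_0$, and let $S$ be the sum of the norms of their $2M$ ridge functions. By (8), for every $k\ge1$ there is a vector $g_k$, lying in a sum of $2M$ spaces from $\mathcal L_k$, with $\|g-g_k\|_n\le CSk^{-m}$. Thus, for any $d\ge1$,

$$g=g_d+\sum_{k=d,2d,4d,\ldots}(g_{2k}-g_k)\qquad\text{in }\mathbf R^n.$$

Both $g_k$ and $g_{2k}-g_k$ lie in members of $\mathcal V_k$, so (9) gives

$$\langle\epsilon,g\rangle_n\le Z\sqrt{d/n}\,\big(\|g\|_n+CSd^{-m}\big)+\frac{CZS}{\sqrt n}\sum_{k=d,2d,4d,\ldots}k^{1/2-m}.$$

The geometric series is at most $Cd^{1/2-m}$. Take the infimum over representations, and set $W=CZ$ with $C$ large enough. Then $W$ has the stated tail by (10), and for all $f\in\mathcal F_M$ and $d\ge1$,

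$$2\langle\epsilon,f-f_0\rangle_n\le W\sqrt{d/n}\,\Big[\|f-f_0\|_n+d^{-m}\{J(f)+J(f_0)\}\Big].\tag{11}$$

**Choice of $d$.** Since (11) holds for every $d$, we may take the smallest $d\ge1$ with $Wd^{1/2-m}\le\lambda\sqrt n$. It satisfies

$$d\le1+\{W^2/(n\lambda^2)\}^{1/(2m-1)}.\tag{12}$$

Write $\delta=\|\hat f_\lambda-f_0\|_n$. When we expand the squares and apply (11), the term $J(\hat f_\lambda)$ cancels:

$$\begin{aligned}0\le Q_\lambda(f_0)-Q_\lambda(\hat f_\lambda)&=2\langle\epsilon,\hat f_\lambda-f_0\rangle_n-\delta^2+\lambda J(f_0)-\lambda J(\hat f_\lambda)\\&\le W\sqrt{d/n}\;\delta-\delta^2+2\lambda J(f_0).\end{aligned}\tag{13}$$

As $W\sqrt{d/n}\,\delta\le\delta^2/2+W^2d/(2n)$, we get $\delta^2\le4\lambda J(f_0)+W^2d/n$. Together with (12), this proves (4).

If $f_0$ is constant, then $J(f_0)=0$ and (6) follows. Otherwise $J_0=J(f_0)$ is positive by (7), and the condition on $\lambda_n$ says that

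$$R_n:=\lambda_n^{-1}n^{-2m/(2m+1)}J_0^{-(2m-1)/(2m+1)}=O_p(1).$$

Then (5) follows from (4), because

$$\frac{r_n(\lambda_n)}{\lambda_nJ_0}=R_n^{(2m+1)/(2m-1)},\qquad\frac{1}{n\lambda_nJ_0}=R_n\,(nJ_0^2)^{-1/(2m+1)}.\qquad\square$$

Statement (5) is display (9) of Ruan and Yuan. Statement (6) is their display (10), except that they print $\lambda_n^{-1/(2m-1)}$ in place of $\lambda_n^{-2/(2m-1)}$. This appears to be a misprint. The exponent in (6) agrees with Theorem 2 of Lin and Zhang (2006) for additive models, once their $\tau_n^2$ is written as $\lambda_n$. When $\lambda_n^{-1}=O_p(n^{1/2})$, both versions read $O_p(n^{-1})$. For smaller $\lambda_n$ the printed version can fail, as we show next.

## 3. EXAMPLES

### 3.1 Constant regression function

Let $\mathcal X=[0,1]^p$ and $I\supseteq[0,1]$, and let the first coordinate of $\mathbf x_i$ be $i/n$. Take $f_0=0$ and independent $N(0,1)$ errors.

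**Proposition 2.** *In this setting, let $\lambda_n$ be nonrandom with $n^{-m}\le\lambda_n=o(n^{-1/2})$. Then a minimizer $\hat f_{\lambda_n}$ exists, and every choice of minimizer satisfies*

$$r_n(\lambda_n)\big/\|\hat f_{\lambda_n}-f_0\|_n^2=O_p(1).$$

*Proof.* Write $\lambda=\lambda_n$. Along a minimizing sequence of representations, the norms $\|h_j\|$ and the intercepts are bounded. On a subsequence, the intercepts and indices converge, and the $h_j$ converge weakly in $\mathcal S_m$ and, by (7), uniformly. Weak lower semicontinuity of the norm shows that the limit is a minimizer.

Put $\kappa=nr_n(\lambda)=(n\lambda^2)^{-1/(2m-1)}$, so that $\kappa\to\infty$ and $\kappa\le n$. Fix a smooth function $\phi$ with compact support in $(0,1)$ that equals one on $[1/4,3/4]$. Let $B=2\|\phi^{(m)}\|_{L_2}$, choose $0<c\le1/2$ with $Bc^{m-1/2}\le1/4$, and set $k=\lfloor c\kappa\rfloor$. We take $n$ large enough that $k\ge1$.

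Consider the functions $\phi_l(\mathbf x)=\phi(kx^{(1)}-l)$ of the first coordinate $x^{(1)}$, for $l=0,\ldots,k-1$. They have disjoint supports, and each equals one at no fewer than $\lfloor n/(2k)\rfloor\ge n/(4k)$ design points. For $f=\sum_lb_l\phi_l$, moving the mean of the ridge function into the intercept gives

$$J^2(f)\le k^{2m-1}\|\phi^{(m)}\|_{L_2}^2\sum_lb_l^2\le B^2k^{2m}\|f\|_n^2.$$

Since $\lambda=n^{-1/2}\kappa^{1/2-m}$, it follows that $\lambda J(f)\le\frac14\sqrt{k/n}\,\|f\|_n$.

Let $f^*$ be the least squares fit to $y=\epsilon$ in the span of the $\phi_l$, and put $s=\|f^*\|_n$. Then $ns^2$ has the $\chi^2_k$ distribution, so $s\ge\frac12\sqrt{k/n}$ with probability tending to one. On this event, by (13),

$$\frac{k}{8n}\le s^2-\lambda J(f^*)=Q_\lambda(0)-Q_\lambda(f^*)\le Q_\lambda(0)-Q_\lambda(\hat f_\lambda)\le W\sqrt{d/n}\,\|\hat f_\lambda\|_n.$$

Hence $r_n(\lambda)/\|\hat f_\lambda\|_n^2\le64W^2d\kappa/k^2$. This is $O_p(1)$, because $k\sim c\kappa$ and $d=O_p(\kappa)$ by (12). $\square$

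Thus (6) gives the exact order of the error in this example. The printed bound equals $\max\{n^{-1},\lambda_n^{1/(2m-1)}r_n(\lambda_n)\}$, which is $o(r_n(\lambda_n))$. It therefore fails for every $m\ge1$, even at the usual choice $\lambda_n=n^{-2m/(2m+1)}$.

### 3.2 Errors with finitely many moments

Condition (3) was used only to bound $Z$. Suppose instead that the errors are independent and centered, with $\sup_iE|\epsilon_i|^{2\nu}\le K$ for some fixed $K$ and $\nu>16Mmp+2$. For such errors, the inequality of Whittle (1960) for quadratic forms gives

$$E\big|\epsilon^\top P\epsilon-E\,\epsilon^\top P\epsilon\big|^\nu\le C_\nu K\,(\operatorname{tr}P^2)^{\nu/2}$$

for every symmetric matrix $P$, where $C_\nu$ depends only on $\nu$. Also $E|P_V\epsilon|^2\le K^{1/\nu}\dim V$. By Markov's inequality and a union bound, for $t>0$,

$$\Pr\{Z^2>16MmK^{1/\nu}+t\}\le C'Kt^{-\nu}\sum_{d\ge1}d^{8Mmp-\nu/2},$$

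where $C'$ depends only on $p,m,M$ and $\nu$. The series converges. So (4) holds with $W=O_p(1)$, and (5) and (6) remain valid.

## 4. CONCLUSION

We have derived the convergence rate of the Ruan–Yuan estimate, with the exponent corrected in the constant case, from Taylor's formula, a union bound for projections, a geometric series and a quadratic inequality. The bound holds for all tuning parameters at once, so it applies to data-driven choices. The argument also includes $m=1$, where the bound on $\sup|h'|$ used in the original proof is unavailable. As in the original theorem, the loss is measured at the design points, and the rates are for fixed $p$ and $M$.

## REFERENCES

Baraud, Y. and Birgé, L. (2014), Estimating composite functions by model selection, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **50**, 285–314. arXiv:1102.2818

Birgé, L. and Massart, P. (2001), Gaussian model selection, *Journal of the European Mathematical Society*, **3**, 203–268.

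Birman, M. and Solomjak, M. (1967), Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, *Mathematics of the USSR-Sbornik*, **2**, 295–317.

Dalalyan, A., Hebiri, M. and Lederer, J. (2017), On the prediction performance of the Lasso, *Bernoulli*, **23**, 552–581.

Eggermont, P. and LaRiccia, V. (2006), Uniform error bounds for smoothing splines. arXiv:math/0612776

Horowitz, J. and Mammen, E. (2007), Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions, *Annals of Statistics*, **35**, 2589–2619.

Hsu, D., Kakade, S. and Zhang, T. (2012), A tail inequality for quadratic forms of subgaussian random vectors, *Electronic Communications in Probability*, **17**, no. 52.

Kuchibhotla, A. and Patra, R. (2020), Efficient estimation in single index models through smoothing splines, *Bernoulli*, **26**, 1587–1618. arXiv:1612.00068

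Lin, Y. and Zhang, H. (2006), Component selection and smoothing in multivariate nonparametric regression, *Annals of Statistics*, **34**, 2272–2297.

Ortelli, F. and van de Geer, S. (2021), Prediction bounds for higher order total variation regularized least squares, *Annals of Statistics*, **49**, 2755–2773. arXiv:1904.10871

Ruan, L. and Yuan, M. (2010), Dimension reduction and parameter estimation for additive index models, *Statistics and Its Interface*, **3**, 493–499.

Temlyakov, V. (2013), An inequality for the entropy numbers and its application. arXiv:1301.7624

van de Geer, S. (2000), *Empirical Processes in M-Estimation*, Cambridge: Cambridge University Press.

Whittle, P. (1960), Bounds for the moments of linear and quadratic forms in independent variables, *Theory of Probability and Its Applications*, **5**, 302–305.
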